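\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\intr}{int}
\numberwithin{equation}{section}

\title[Exterior Point Method with Moving Center]{Exterior Point Method with Moving Center:\\
Optimal Convergence Rates under a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much Polyak's exterior point method (EPM) can be accelerated by moving its
center, when the scaling parameter $k$ is fixed and the multipliers update is unchanged. We
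consider convex problems that satisfy the standard second order sufficient condition and a
Kalman rank condition. For a strongly convex objective the latter holds after almost every
rescaling of the constraints.

If all $m$ constraints are active and the data are $C^{p+1}$, $p\ge2$, then an explicit center
rule converges with R-order $p^{1/m}$, for any $k>0$ and any positive initial multipliers.

This order is optimal among rules that learn the objective near the solution only through local
information at their iterates and centers. Every such problem with a strongly convex objective
has an arbitrarily small random perturbation on which each of these rules almost surely has
R-order at most $p^{1/m}$.

If some constraints are passive, with least slack $\sigma$, then the best primal-dual rate is
linear with ratio $(1+k\sigma)^{-1}$. Quadratic examples show that superlinear convergence can
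be impossible if the rank condition fails or if the centers have to decrease in value.
\end{abstract}
\maketitle

\section{Introduction}

The method of centers goes back to P.~Huard \cite{huard}. It minimizes a logarithmic barrier for
the part of the feasible set that lies below a given level of the objective, and then lowers the
level. The barrier becomes ill-conditioned near the solution.

R.~Polyak removed this defect by combining Huard's function with the modified barrier function
\cite{polyak92}. This was done first in \cite{polyak97} and then in \cite{polyak17}, where the
exterior distance function (EDF) and the exterior point method (EPM) were introduced.

The EDF depends on a vector of Lagrange multipliers, a scaling parameter $k>0$ and an interior
point $y$, called the center. With $k$ and $y$ fixed, the EPM converges in value
\cite[Theorem 6.1]{polyak17}. Under the second order sufficient condition and for large $k$ the
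rate is linear, with ratio $O(1/k)$ \cite[Theorem 7.1]{polyak17}.

The introduction of \cite{polyak17} adds that the rate becomes superlinear when the scaling
parameter, the center, or both are varied. For $k\to\infty$ this comes from the ratio $O(1/k)$,
but the ill-conditioning then returns. Other classical ways to a superlinear rate replace the
multipliers update by a Newton type step (see \cite{bertsekas}, \cite{griva}).

The center is what distinguishes the EPM from the modified barrier method. No gain in rate from
moving it is proved in \cite{polyak17}, and we know of none in later work. The question of this
paper is: \emph{what is the best convergence rate that can be obtained by moving the center
alone?}

We answer it for convex problems that satisfy the second order sufficient condition, including
strict complementarity and independence of the active gradients, and a rank condition. The rank
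condition does not involve $k$. For a strongly convex objective it holds after almost every
rescaling of the constraints.

Suppose that all $m$ constraints are active and the data are $C^{p+1}$, $p\ge2$. We construct a
center rule for which
$$\|x_s-x^*\|\le C\exp(-a\,p^{s/m}),\qquad a>0,$$
whatever the fixed $k>0$ and the positive initial multipliers are (Theorem \ref{T:upper}). The
centers stay on a given interior segment and the condition number of the EDF Hessian stays
bounded. For $C^2$ data the convergence is still R-superlinear.

Our main result is the matching lower bound (Theorem \ref{T:lower}). Take any such problem with a
strongly convex objective. We add to the objective an arbitrarily small random $C^{p+1}$ function,
which does not move the solution. A rule may know the original problem completely, have unlimited
memory, and see all derivatives of the new objective at all previous iterates and centers.
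Nevertheless, with probability one,
$$\|x_s-x^*\|\ge \exp(-C\,p^{s/m})$$
for infinitely many $s$, and for all $s$ if the errors are summable. Thus the optimal R-order is
exactly $p^{1/m}$. For $C^3$ data it is $2^{1/m}$.

The restrictions are needed. If there are passive constraints and $\sigma$ is their least slack,
then no sequence of centers gives a primal-dual ratio below $(1+k\sigma)^{-1}$, and our rule
attains this ratio. A separable quadratic problem shows that all sequences of centers can be only
linearly convergent when the rank condition fails. When the condition holds, the same problem has
starting points from which this is true of all sequences of centers that decrease in value, as
those of \cite{huard} and \cite[Section 8]{polyak17} do.

The construction treats the center as a scalar control. It rests on R.~Kalman's dead-beat control
\cite{kalman}; for control interpretations of other optimization methods see \cite{bhaya},
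\cite{mudrik}. The passage from finite termination on a model to multistep quadratic convergence
is familiar from conjugate gradients \cite{cohen}.

The closest lower bounds known to us are those of R.~Brent, S.~Winograd and P.~Wolfe \cite{bww} on
the order of root-finding methods. From them, and from the local oracle model of \cite{ny}, we take
the idea of changing a function where the method has not yet looked. That idea alone gives the
bound $p$. To get $p^{1/m}$ we show that, after each hidden change is discovered, $m$ more steps
are needed to compensate for it.

\section{Problem formulation and basic assumptions}

Let $f$ and $-c_1,\dots,-c_m$ be convex $C^2$ functions on $\RR^n$ and $c=(c_1,\dots,c_m)^T$. The
problem is
\begin{equation}\label{E:problem}
f^*=\min\{f(x)\,|\,x\in\Omega\},\qquad \Omega=\{x: c_i(x)\ge0,\ i=1,\dots,m\},
\end{equation}
and its Lagrangian is $L(x,\mu)=f(x)-(\mu,c(x))$. Norms are Euclidean and $\one=(1,\dots,1)^T$.
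The first two assumptions are those used for the linear rate in \cite{polyak17}.
\begin{enumerate}
\item[A1.] The solution set is nonempty and bounded, and Slater's condition holds.
\item[A2.] At a KKT pair $(x^*,\mu^*)$ the active constraints are $c_{(r)}=(c_1,\dots,c_r)^T$,
$r\ge1$, and $\mu_1^*,\dots,\mu_r^*>0$. The Jacobian $A=\nabla c_{(r)}(x^*)$ has rank $r$, and
$H=\nabla^2_{xx}L(x^*,\mu^*)$ is positive definite on $\ker A$.
\end{enumerate}
Then $(x^*,\mu^*)$ is the only KKT pair, $\nabla f(x^*)\neq0$, and $f(y)>f^*$ for
$y\in\intr\Omega$. For any $\tau$ and any $k>0$ the set
\begin{equation}\label{E:compact}
\{x: f(x)\le\tau,\ c_i(x)\ge-k^{-1},\ i=1,\dots,m\}
\end{equation}
is compact.

By A2, for each $z\in\RR^r$ the linear system
\begin{equation}\label{E:P}
Hu=A^Tv,\qquad Au=z
\end{equation}
has a unique solution $(u,v)$. We write $v=Pz$. Since $(Pz,z')=(Hu,u')$, the matrix $P$ is
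symmetric and positive semidefinite. It is positive definite if $H$ is. Put
$$M=\diag(\mu_i^*)_{i=1}^r,\qquad W=M^{-1}P,\qquad \langle a,b\rangle=(Ma,b).$$
The matrix $W$ is self-adjoint and nonnegative for the inner product
$\langle\cdot,\cdot\rangle$. Our third assumption is Kalman's rank condition.
\begin{enumerate}
\item[A3.] The vectors $\one,W\one,\dots,W^{r-1}\one$ are linearly independent.
\end{enumerate}
It always holds for $r=1$. The eigenvector test of \cite{hautus} shows that it is mild.

\begin{proposition}
Let A1, A2 hold and let $H$ be positive definite. For almost all $\kappa\in\RR^r_{++}$ condition
A3 holds after the active constraints $c_i$ are replaced by $\kappa_ic_i$.
\end{proposition}

\begin{proof}
Let $K=\diag(\kappa_i)$. The rescaling replaces $M$ by $MK^{-1}$, $P$ by $K^{-1}PK^{-1}$ and $W$ by
$WK^{-1}$. The eigenvalues of $WK^{-1}$ are positive. If A3 fails, the orthogonal complement of
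the vectors $(WK^{-1})^l\one$, $l\ge0$, is a nonzero invariant subspace of $K^{-1}W^T$. Hence there
are $w\ne0$ and $\gamma>0$ with $W^Tw=\gamma Kw$ and $(w,\one)=0$.

Let $I$ be the support of $w$, so that $|I|\ge2$, and normalize one component of $w$ to be $1$.
Then $\kappa_i=(W^Tw)_i/(\gamma w_i)$ for $i\in I$. The right-hand sides are smooth functions of
the $|I|-1$ free parameters in $(w,\gamma)$. So $(\kappa_i)_{i\in I}$ lies in a null set, and there
are finitely many sets $I$.
\end{proof}

\section{Exterior point method with moving center}

From now on $k>0$ is fixed. The EDF with center $y\in\intr\Omega$ depends on $y$ only through the
\emph{level} $\tau=f(y)$:
$$\LL_\tau(x,\lambda)=-\ln(\tau-f(x))-k^{-1}\sum_{i=1}^m\lambda_i\ln(1+kc_i(x)).$$
Given $\lambda_0\in\RR^m_{++}$ and centers $y_1,y_2,\dots$ with levels $\tau_s=f(y_s)$, the EPM
generates
\begin{equation}\label{E:EPM}
x_s\in\argmin_x\LL_{\tau_s}(x,\lambda_{s-1}),\qquad
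\lambda_{i,s}=\frac{\lambda_{i,s-1}}{1+kc_i(x_s)},\quad i=1,\dots,m.
\end{equation}
The EDF is convex in $x$, its domain is bounded, and it tends to infinity at the boundary of the
domain. Therefore $x_s$ exists.

The vectors $\lambda_s$ are multipliers for the transformed objective. The multipliers for
\eqref{E:problem} and the primal-dual error are
$$\mu_s=\Delta_s\lambda_s,\qquad \Delta_s=\tau_s-f(x_s),\qquad
e_s=\|x_s-x^*\|+\|\mu_s-\mu^*\|.$$
In these terms \eqref{E:EPM} reads
\begin{equation}\label{E:mu}
\nabla_xL(x_s,\mu_s)=0,\qquad \mu_{i,s}(1+kc_i(x_s))=\Delta_s\lambda_{i,s-1}.
\end{equation}
For $s\ge2$ the last expression equals $\exp(\theta_s)\mu_{i,s-1}$, where
$\theta_s=\ln(\Delta_s/\Delta_{s-1})$. So the center acts by multiplying all multipliers by one
common factor.

Let us drop the passive constraints and linearize \eqref{E:mu} at $x^*$, $\mu^*_{(r)}$, $\theta=0$.
If $u_t$ and $v_t$ are the variations of $x$ and of $\ln\mu_{(r)}$ at step $t$, we get
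\begin{equation}\label{E:lin}
Hu_t=A^TMv_t,\qquad v_t+kAu_t=v_{t-1}+\theta_t\one .
\end{equation}
Put
$$z_t=Au_t,\qquad S=(W+kI)^{-1},\qquad B=WS.$$
By \eqref{E:P} we have $v_t=Wz_t$. Hence $z_t=S(v_{t-1}+\theta_t\one)$ and
$v_t=B(v_{t-1}+\theta_t\one)$, which gives
\begin{equation}\label{E:krylov}
z_N=S\Big(B^{N-1}v_0+\sum_{t=1}^N\theta_tB^{N-t}\one\Big).
\end{equation}
The matrices $B$ and $W$ are diagonalizable and have the same eigenspaces, so each is a polynomial
in the other. Therefore A3 means that
\begin{equation}\label{E:basis}
\one,B\one,\dots,B^{r-1}\one\quad\text{is a basis of }\RR^r .
\end{equation}

We shall measure progress by the computable residual
$$\nu_s=\max_{1\le i\le m}|\min\{c_i(x_s),\mu_{i,s}\}|.$$
The next lemma collects two standard facts. The first one is proved by the entropy argument of
\cite{pt} and \cite[Theorem 6.1]{polyak17}.

\begin{lemma}\label{L:basic}
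Let A1 and A2 hold.
\begin{enumerate}
\item[1)] If the center is fixed, then $e_s\to0$ for every $\lambda_0\in\RR^m_{++}$.
\item[2)] For every $\tau^+$ there are $C,\bar\nu>0$ such that each iterate with
$\tau_s\le\tau^+$ satisfies $\nu_s\le Ce_s$, and also $e_s\le C\nu_s$ if $\nu_s\le\bar\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $F=-\ln(\tau-f)$ and $\lambda^*=\mu^*/(\tau-f^*)$. The sequence
$V_s=\sum_i(\lambda_{i,s}-\lambda_i^*\ln\lambda_{i,s})$ is bounded below. With $z=c(x_s)$,
$$V_{s-1}-V_s=k(\lambda_s-\lambda^*,z)+\sum_i\lambda_i^*\big(kz_i-\ln(1+kz_i)\big).$$
The point $x_s$ minimizes $F-(\lambda_s,c)$ and $x^*$ minimizes $F-(\lambda^*,c)$. Hence
$$(\lambda_s-\lambda^*,z)\ge F(x_s)-F(x^*)-(\lambda^*,z)\ge0 .$$
Thus $V_{s-1}-V_s$ is a sum of nonnegative terms and tends to zero. It follows that
$c_{(r)}(x_s)\to0$ and $f(x_s)\to f^*$. If $\bar x$ is a limit point of the bounded sequence $x_s$,
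then the points of $[x^*,\bar x]$ close to $x^*$ are feasible and optimal, so $\bar x=x^*$. Now the
passive multipliers tend to zero by \eqref{E:EPM}. The active ones converge by \eqref{E:mu},
because $A$ has rank $r$.

2) The iterates lie in the compact set \eqref{E:compact} with $\tau=\tau^+$, on which $c$ is
Lipschitz. This gives the first bound. For a Slater point $\hat x$ we have
$L(x_s,\mu_s)\le L(\hat x,\mu_s)$, whence
$$(\mu_s,c(\hat x))\le f(\hat x)-f(x_s)+\nu_s\sum_i(\mu_{i,s}+|c_i(x_s)|).$$
So $\mu_s$ is bounded when $\nu_s$ is small. By compactness and uniqueness of the KKT pair, $e_s$
is arbitrarily small when $\nu_s$ is small enough. In that case $\nu_s$ is the largest of the
numbers $|c_i(x_s)|$, $i\le r$, and $\mu_{i,s}$, $i>r$. Hence $x_s$ and the active multipliers
solve
\begin{equation}\label{E:KKT}
\nabla f(x)=\nabla c_{(r)}(x)^T\mu_{(r)},\qquad c_{(r)}(x)=0
\end{equation}
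with residual $O(\nu_s)$. The Jacobian of \eqref{E:KKT} at the solution is nonsingular, and the
second bound follows.
\end{proof}

\section{Obstructions to superlinear convergence}

The bounds of this section hold even if the centers are chosen with complete knowledge of the
problem. For $r<m$ put
\begin{equation}\label{E:q}
\sigma=\min_{i>r}c_i(x^*),\qquad q=(1+k\sigma)^{-1}.
\end{equation}

\begin{proposition}\label{P:passive}
Let A1, A2 hold and $r<m$. For any $\lambda_0\in\RR^m_{++}$ and any sequence of centers:
\begin{enumerate}
\item[1)] $\limsup e_s^{1/s}\ge q$;
\item[2)] if the minimum in \eqref{E:q} is attained at a single index $j$, and $\nabla c_j(x^*)$ is
not a multiple of $\nabla f(x^*)$, then also $\limsup\|x_s-x^*\|^{1/s}\ge q$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) We may assume that $e_s\to0$. Let $c_j(x^*)=\sigma$. At step $s$ the quotient
$\mu_j/\mu_1=\lambda_j/\lambda_1$ is multiplied by $(1+kc_1(x_s))/(1+kc_j(x_s))$, which tends to
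$q$. It remains to note that $\mu_{1,s}\to\mu_1^*>0$ and $e_s\ge\mu_{j,s}$.

2) Suppose that $\|x_s-x^*\|=O(q_1^s)$ with $q_1<q$. The products in \eqref{E:EPM} then give
$\lambda_{i,s}=\lambda_{i,\infty}+o(q^s)$ for $i\le r$, $\lambda_{j,s}=(b+o(1))q^s$ with $b>0$, and
$\lambda_{i,s}=o(q^s)$ for the other $i$. We have
$\Delta_s^{-1}\nabla f(x_s)=\nabla c(x_s)^T\lambda_s$, so $\Delta_s^{-1}$ is bounded. Multiply this
equation by a vector $d$ with $(d,\nabla f(x^*))=0$ and $(d,\nabla c_j(x^*))=1$. We obtain
$\mathrm{const}+bq^s=o(q^s)$, which is impossible.
\end{proof}

Now let all constraints be active. Consider the problem
\begin{equation}\label{E:example}
f(x)=\sum_{i=1}^m\Big(x_i+\frac{\omega_i}{2}x_i^2\Big),\qquad c_i(x)=x_i,\qquad \omega_i>0.
\end{equation}
Here $x^*=0$, $f^*=0$, $\mu^*=\one$ and $W=\diag(\omega_i)$. Assumptions A1 and A2 hold, and A3
holds exactly when the $\omega_i$ are distinct. Put $\beta_i=\omega_i/(\omega_i+k)$.

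\begin{proposition}\label{P:example}
For problem \eqref{E:example} the following statements hold.
\begin{enumerate}
\item[1)] If $\omega_1=\omega_2$ and $\lambda_{1,0}\ne\lambda_{2,0}$, then
$\limsup\|x_s\|^{1/s}\ge\beta_1$ for every sequence of centers.
\item[2)] For arbitrary $\omega_i>0$, if $\tau_1\ge\tau_2\ge\cdots$ and $\tau_1\lambda_{i,0}<1$ for
all $i$, then $\limsup\|x_s\|^{1/s}\ge\max_i\beta_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\sum\|x_s\|<\infty$. Then $\lambda_s$ is bounded. Equations \eqref{E:mu} become
\begin{equation}\label{E:ex}
\Delta_s\lambda_{i,s}=1+\omega_ix_{i,s},\qquad
\Delta_s\lambda_{i,s-1}=(1+\omega_ix_{i,s})(1+kx_{i,s}),
\end{equation}
and both factors on the right are positive.

1) Let $d_s=\ln(\lambda_{1,s}/\lambda_{2,s})$, $\varphi(t)=\ln(1+\omega_1t)$ and
$\psi(t)=\varphi(t)+\ln(1+kt)$. Then
$$d_s=\varphi(x_{1,s})-\varphi(x_{2,s}),\qquad d_{s-1}=\psi(x_{1,s})-\psi(x_{2,s}).$$
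By induction $d_s\ne0$. By Cauchy's mean value theorem
$d_s/d_{s-1}\to\varphi'(0)/\psi'(0)=\beta_1$. Finally, $d_s=O(\|x_s\|)$.

2) Suppose that $\tau_s\lambda_{i,s-1}<1$ for all $i$. Then $\Delta_s>\tau_s$. Indeed, otherwise
\eqref{E:ex} gives $-1/\omega_i<x_{i,s}<0$ for all $i$, so that $f(x_s)<0$ and $\Delta_s>\tau_s$
after all.

If $x_{i,s}\ge0$, then $\lambda_{i,s}\le\lambda_{i,s-1}$. If $x_{i,s}<0$, then
$$\lambda_{i,s}-\lambda_{i,s-1}=k\lambda_{i,s}|x_{i,s}|\le\frac{k|x_{i,s}|}{\Delta_s}
=\frac{k}{\omega_i}\Big(\frac1{\Delta_s}-\lambda_{i,s}\Big)
\le\frac{k}{\omega_i}\Big(\frac1{\tau_s}-\lambda_{i,s}\Big).$$
In both cases $1-\tau_s\lambda_{i,s}\ge\beta_i(1-\tau_s\lambda_{i,s-1})>0$. Since
$\tau_{s+1}\le\tau_s$, the argument can be repeated, and induction gives
$$\beta_i^s(1-\tau_1\lambda_{i,0})\le1-\tau_s\lambda_{i,s}
=-\omega_ix_{i,s}-f(x_s)\lambda_{i,s}=O(\|x_s\|).$$
This proves the bound.
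\end{proof}

Item 2) covers the choice $\lambda_0=\one$ of \cite{polyak17} with any first center such that
$f(y_1)<1$. Hence a rule that is superlinear from every start must be able to raise the level.

\section{A center rule and its convergence rate}\label{S:rule}

Fix an integer $p\ge2$ and points $y^-,y^+\in\intr\Omega$ with $f(y^-)<f(y^+)$. Let
$T=[f(y^-),f(y^+)]$ and let $\bar\tau$ be the midpoint of $T$. Every level in $T$ is attained on
the segment $[y^-,y^+]$. As the center we take the first point of the segment with the required
level, so only the levels have to be specified.

We first describe the \emph{plan} made at an iterate $s$. Let $I_s=\{i:c_i(x_s)<\mu_{i,s}\}$ and
$N=|I_s|$. Let $\tilde f$ and $\tilde c_i$ be the Taylor polynomials of degree $p$ at $x_s$.
Consider the square system
\begin{equation}\label{E:plan}
\begin{aligned}
&\nabla\tilde f(x^t)=\sum_{i\in I_s}\mu_i^t\nabla\tilde c_i(x^t),&&t=1,\dots,N,\\
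&\mu_i^t(1+k\tilde c_i(x^t))=\exp(\theta^t)\mu_i^{t-1},&&t=1,\dots,N,\quad i\in I_s,\\
&\tilde c_i(x^N)=0,&&i\in I_s,
\end{aligned}
\end{equation}
in the unknowns $(x^t,\mu^t,\theta^t)\in\RR^n\times\RR^N\times\RR$, where $\mu_i^0=\mu_{i,s}$. It
asks for $N$ steps that end at the solution of the Taylor model.

Apply $\lceil\log_2p\rceil$ Newton steps to \eqref{E:plan}, starting from $x^t=x_s$, $\mu^t=\mu^0$,
$\theta^t=0$. For $p=2$ this is one linear system. With the result put
\begin{equation}\label{E:levels}
\Delta^t=\Delta_s\exp(\theta^1+\dots+\theta^t),\qquad
\tau_{s+t}=\tilde f(x^t)+\Delta^t,\qquad t=1,\dots,N.
\end{equation}
The plan is \emph{admissible} if $N\ge1$, the Newton steps are defined and these levels belong to
$T$. Only the levels are passed to the EPM.

The rule starts with $\delta=1$ and proceeds as follows.
\begin{enumerate}
\item[1.] Make EPM steps with level $\bar\tau$, at least one, until $\nu_s\le\delta$. Set $j:=1$.
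\item[2.] Compute the plan. If it is not admissible, go to 4. Otherwise make the $N$ EPM steps with
levels \eqref{E:levels}. We call them a \emph{cycle}.
\item[3.] If the new residual is at most $\sqrt\delta/j$, set $j:=j+1$ and go to 2.
\item[4.] Set $\delta:=\delta/2$ and go to 1.
\end{enumerate}

Put $\pi_s=\sum_{i>r}\lambda_{i,s}$, so that $\pi_s=0$ if $r=m$.

\begin{lemma}\label{L:cycle}
Let A1--A3 hold and $f,c_i\in C^{p+1}$. There are $C,\bar e>0$ with the following property. If
$\tau_s\in T$ and $e_s\le\bar e$, then $I_s=\{1,\dots,r\}$, the Newton steps are defined, and the
steps \eqref{E:EPM} with levels \eqref{E:levels} satisfy
\begin{gather}
|\tau_{s+t}-\tau_s|+e_{s+t}\le Ce_s,\qquad t=1,\dots,r,\label{E:cyc1}\\
e_{s+r}\le C(e_s^p+\pi_s).\label{E:cyc2}
\end{gather}
For $C^2$ data and $p=2$ the same holds with $o(e_s)$ in place of $e_s^p$.
\end{lemma}

\begin{proof}
All estimates are uniform in $\tau_s\in T$. For small $e_s$ strict complementarity gives
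$I_s=\{1,\dots,r\}$. Also $\Delta_s$ is bounded and bounded away from zero, and $\pi_s=O(e_s)$.

At the starting point the residual of \eqref{E:plan} is $O(e_s)$. As $e_s\to0$, the Jacobian at this
point tends to a matrix whose kernel is described by \eqref{E:lin} with $v_0=0$ and $z_r=0$. By
\eqref{E:krylov} and \eqref{E:basis}, an element of the kernel has all $\theta_t=0$. Then all $z_t$
vanish, and so do $u_t$ and $v_t$. Thus the limit matrix is nonsingular.

The second derivatives of system \eqref{E:plan} are uniformly bounded near the starting point.
Hence the Newton steps are defined, move the unknowns by $O(e_s)$, and leave a residual $O(e_s^p)$.
In particular $\tau_{s+t}-\tau_s=O(e_s)$. Replacing $\tilde f,\tilde c_i$ by $f,c_i$ changes values
and gradients at the points $x^t$ by $O(e_s^p)$. For $C^2$ data the change is $o(e_s)$, and this is
the only difference between the two cases.

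Let $\eta=e_s^p+\pi_s$, $\Delta^0=\Delta_s$ and $\lambda^t=(\mu^t/\Delta^t,0)\in\RR^m$. Then
$\lambda^0=\lambda_s+O(\eta)$, and \eqref{E:plan}, \eqref{E:levels} give
\begin{equation}\label{E:approx}
\begin{gathered}
\tau_{s+t}-f(x^t)=\Delta^t+O(\eta),\qquad
\lambda_i^t=\frac{\lambda_i^{t-1}}{1+kc_i(x^t)}+O(\eta),\\
\nabla_x\LL_{\tau_{s+t}}(x^t,\lambda^{t-1})=O(\eta).
\end{gathered}
\end{equation}
For $\Delta=\tau-f^*$ we have
\begin{equation}\label{E:hess}
\nabla^2_{xx}\LL_\tau(x^*,\mu^*/\Delta)=\Delta^{-1}(H+kA^TMA)
+\Delta^{-2}\nabla f(x^*)\nabla f(x^*)^T .
\end{equation}
By convexity $H$ is positive semidefinite. So by A2 the matrix \eqref{E:hess} is positive definite,
uniformly in $\tau\in T$. For nearby multipliers and levels the EDF is therefore uniformly strongly
convex on a fixed ball around $x^*$.

Suppose that $\lambda_{s+t-1}=\lambda^{t-1}+O(\eta)$. By \eqref{E:approx}, the convex function
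minimized at step $s+t$ has gradient $O(\eta)$ at $x^t$. Hence its minimizer is unique and
$x_{s+t}=x^t+O(\eta)$. It follows that $\lambda_{s+t}=\lambda^t+O(\eta)$ and
$\mu_{s+t}=(\mu^t,0)+O(\eta)$. By induction this holds for all $t\le r$, which proves
\eqref{E:cyc1}.

Finally, $(x^r,\mu^r)$ solves \eqref{E:KKT} with residual $O(\eta)$. So it lies within $O(\eta)$ of
$(x^*,\mu^*_{(r)})$, and \eqref{E:cyc2} follows.
\end{proof}

\begin{theorem}\label{T:upper}
Let A1--A3 hold and $f,c_i\in C^{p+1}$. For any $k>0$ and any $\lambda_0\in\RR^m_{++}$ the EPM with
the rule 1--4 has the following properties:
\begin{enumerate}
\item[1)] $e_s\to0$, and the condition numbers of $\nabla^2_{xx}\LL_{\tau_s}(x_s,\lambda_{s-1})$
are bounded for large $s$;
\item[2)] if $r<m$, then $e_s=O(q^s)$ with $q$ from \eqref{E:q};
\item[3)] if $r=m$, then $e_s\le C\exp(-a\,p^{s/m})$ for some $C,a>0$.
\end{enumerate}
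If the data are only $C^2$, the rule with $p=2$ satisfies 1) and 2), and $e_s^{1/s}\to0$ when
$r=m$.
\end{theorem}

\begin{proof}
1) By Lemma \ref{L:basic} operation 1 always terminates. Let $\bar q=(1+k\sigma/2)^{-1}$ if $r<m$,
and $\bar q=1/2$ otherwise. Consider consecutive cycles that start at iterates $s_0,s_1,\dots$. If
$e_{s_j}$ is small, then $c_i\ge\sigma/2$ for $i>r$ throughout the cycle, and Lemma \ref{L:cycle}
gives
$$e_{s_{j+1}}\le\tfrac12\bar q\,e_{s_j}+C\pi_{s_j},\qquad \pi_{s_{j+1}}\le\bar q\,\pi_{s_j}.$$
Since $\pi_{s_0}=O(e_{s_0})$, induction yields a constant $K$ such that
\begin{equation}\label{E:geom}
e_{s_j}\le K\bar q^{\,j}e_{s_0}
\end{equation}
whenever $e_{s_0}$ is small enough.

Let operation 1 end at $s_0$ with a small $\delta$. Then $e_{s_0}=O(\delta)$ and
$\tau_{s_0}=\bar\tau$. By \eqref{E:cyc1} and \eqref{E:geom} all subsequent planned levels are within
$O(\delta)$ of $\bar\tau$, so all plans are admissible. Moreover,
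$\nu_{s_j}=O(\bar q^{\,j}\delta)$, which is at most $\sqrt\delta/j$ for all $j\ge1$. Hence operation
4 is reached only finitely often.

In the final, infinite run of cycles the test in operation 3 forces $\nu_{s_j}\to0$. By Lemma
\ref{L:basic}, $e_{s_j}\to0$. So Lemma \ref{L:cycle} and \eqref{E:geom} apply from some cycle on,
and $\sum e_s<\infty$. The claim about the condition numbers follows from \eqref{E:hess}.

2) Since $\sum\|x_s-x^*\|<\infty$, formula \eqref{E:EPM} gives $\pi_s=O(q^s)$. For large $j$ we have
$s_{j+1}=s_j+r$ and $e_{s_{j+1}}\le\frac12q^re_{s_j}+O(q^{s_j})$. Thus $e_{s_j}=O(q^{s_j})$, and
\eqref{E:cyc1} covers the remaining iterates.

3) For large $j$ we have $s_{j+1}=s_j+m$ and $e_{s_{j+1}}\le Ce_{s_j}^p$. Hence
$e_{s_j}\le C'\exp(-a'p^j)$ with $a'>0$, and we use \eqref{E:cyc1} again. For $C^2$ data we have
$e_{s_{j+1}}=o(e_{s_j})$ instead, which gives $e_s^{1/s}\to0$.
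\end{proof}

By Proposition \ref{P:passive} the ratio in item 2) is the best possible. The next section proves
the same for the order in item 3).

\section{Lower bound for all center rules}

Throughout this section A1--A3 hold, $r=m$, $f$ is strongly convex, and $f,c_i\in C^{p+1}$ with
$p\ge2$. Problem \eqref{E:example} with distinct $\omega_i$ is an example for every $m$. We place
the origin at $x^*$, so that $c(0)=0$.

No lower bound can hold for all \emph{sequences} of centers. Indeed, write \eqref{E:plan} with
$f,c_i$ in place of their Taylor polynomials. By the implicit function theorem it has an exact
solution for $\mu^0$ near $\mu^*$. So after enough steps with level $\bar\tau$ there are $m$ levels
that bring the EPM exactly to $x^*$. We have to show that these levels cannot be found in time.

\subsection*{The perturbed problems}
Take a $C^\infty$ function $\chi:\RR\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on
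$[1,\infty)$. For $j\ge1$ put
$$\rho_j=\exp(-j^2),\qquad \chi_j(x)=\chi\Big(\sqrt{\ln(1/\|x\|)}-j\Big),\quad 0<\|x\|<1.$$
Then $\chi_j$ extends to a smooth function that equals $1$ for $\|x\|\le\rho_{j+1}$ and $0$ for
$\|x\|\ge\rho_j$. Each derivative of $\sqrt t$ of positive order is $O(1/j)$ for $t\ge j^2$.
Therefore
\begin{equation}\label{E:chi}
\|\nabla^l\chi_j(x)\|\le C_l\,j^{-1}\|x\|^{-l},\qquad l\ge1 .
\end{equation}

Let $\xi=(\xi_j)_{j\ge j_0}$ be independent random vectors, uniformly distributed in the unit ball
of $\RR^m$. Define
\begin{equation}\label{E:fxi}
f_\xi(x)=f(x)+\sum_{j\ge j_0}\rho_{j+1}^p\,\chi_j(x)\,(\xi_j,c(x)).
\end{equation}
Differentiate the $j$-th term $l\le p+1$ times. The part in which $\chi_j$ is not differentiated is
$O(\rho_{j+1}^p)$. The rest vanishes outside the annulus $\rho_{j+1}<\|x\|<\rho_j$. By
\eqref{E:chi} and $c(0)=0$ it is $O(\rho_{j+1}^pj^{-1}\|x\|^{1-l})=O(1/j)$ there. The annuli are
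disjoint, so the series converges in $C^{p+1}$ and
$$\|f_\xi-f\|_{C^{p+1}}=O(1/j_0)$$
uniformly in $\xi$. Also $f_\xi=f$ for $\|x\|\ge\rho_{j_0}$.

Let $\zeta(\xi)=\sum_j\rho_{j+1}^p\xi_j$. At the origin $f_\xi$ has the same value, gradient and
Hessian as $f+(\zeta(\xi),c)$. We take $j_0$ so large that all $f_\xi$ are strongly convex, all
vectors $\mu^*+\zeta(\xi)$ are positive, and A3 holds for the compact family of matrices
$M=\diag(\mu^*+\zeta(\xi))$.

Then every problem $\min\{f_\xi(x)\,|\,x\in\Omega\}$ satisfies A1--A3. It has solution $0$, optimal
value $f^*$, the same matrices $A$, $H$, $P$ as before, and multipliers $\mu^*+\zeta(\xi)$. Its EDF
has a unique minimizer, which depends continuously on $(\xi,\lambda,\tau)$.

\begin{definition}\label{D:rule}
Fix $k$ and $\lambda_0$. Let $\xi\mapsto y_s(\xi)\in\intr\Omega$, $s\ge1$, be Borel maps, and let
$x_s(\xi)$ be the EPM iterates for $f_\xi$ with these centers. The maps form a \emph{center rule}
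if $y_s(\xi')=y_s(\xi)$ whenever $f_{\xi'}$ and $f_\xi$ coincide in some neighborhood of each of the
points $x_t(\xi)$, $y_t(\xi)$, $t<s$.
\end{definition}

Such a rule may use $f$, $c$, $x^*$ and $f^*$ freely, together with any local information about
$f_\xi$ at the points visited. The rule of Section \ref{S:rule} is of this kind as soon as
$\rho_{j_0}$ is less than the distance from $x^*$ to $[y^-,y^+]$.

\begin{theorem}\label{T:lower}
Let A1--A3 hold with $r=m$, let $f$ be strongly convex and $f,c_i\in C^{p+1}$, $p\ge2$. Let $f_\xi$
be given by \eqref{E:fxi} with $j_0$ large enough. Take any $k>0$, any $\lambda_0\in\RR^m_{++}$ and
any center rule. Then for almost every $\xi$ there is $C=C(\xi)$ such that the bound
\begin{equation}\label{E:lower}
\|x_s-x^*\|\ge\exp(-C\,p^{s/m})
\end{equation}
holds
\begin{enumerate}
\item[1)] for all $s\ge1$, if $\sum_s\|x_s-x^*\|<\infty$;
\item[2)] for infinitely many $s$ in any case.
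\end{enumerate}
\end{theorem}

\subsection*{The delay lemma}
The vector $\xi_J$ is invisible outside the ball $\|x\|\le\rho_J$. We show that for most $\xi_J$ the
step that enters this ball and the next $m-1$ steps cannot get much closer to the solution than
$\rho_{J+1}^p$. This is so even if the later levels are chosen with $\xi$ known.

Let $\Gamma\ge1$ and $b>0$. Fix an index $J>j_0$, a \emph{prefix} $(\xi_j)_{j<J}$, a vector
$\lambda\in\RR^m_{++}$, a level $\tau\ge f^*+1/\Gamma$ and a number $N\in\{1,\dots,m\}$. Put
$\alpha=\rho_{J+1}^p$.

A \emph{fast path} is a sequence $\xi$ with this prefix, together with $N$ consecutive iterates
$x^1,\dots,x^N$ of \eqref{E:EPM} for $f_\xi$, such that the initial multipliers are $\lambda$, the
first level is $\tau$, and
$$\|x^t\|\le b\quad(1\le t\le N),\qquad \|x^N\|\le J^{-2}\alpha .$$
The levels after the first one are arbitrary.

\begin{lemma}\label{L:delay}
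For every $\Gamma$ there are $b=b(\Gamma)>0$, $J(\Gamma)$ and $C(\Gamma)$ with the following
property. For $J\ge J(\Gamma)$ and any prefix, $\lambda$, $\tau$, $N$ as above, the vectors $\xi_J$
that occur in fast paths lie in a closed set of Lebesgue measure at most $C(\Gamma)J^{-2}$.
\end{lemma}

\begin{proof}
Let $\eta=b+1/J$, which will be small. The constants in $O(\cdot)$ depend only on the unperturbed
problem and on $k$, $p$, $j_0$, $\Gamma$. In this proof
$$M=\diag\Big(\mu^*+\sum_{j<J}\rho_{j+1}^p\xi_j\Big),$$
and $W$, $S$, $B$, $\langle\cdot,\cdot\rangle$ correspond to this $M$. By compactness, the basis
\eqref{E:basis} is well conditioned uniformly in the prefix. Since $P$ is positive definite,
$0\prec B\prec I$ with respect to $\langle\cdot,\cdot\rangle$.

\smallskip
\emph{Step 1: the difference of two fast paths.}
Take two fast paths and mark the second one by primes. Let $\mu^t$ and $\Delta^t$ be as in
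\eqref{E:mu}. Since $A$ has full rank, stationarity gives $\mu^t=M\one+O(\eta)$, and the same holds
for $\mu'^{\,t}$. Put
$$u_t=x^t-x'^{\,t},\quad z_t=Au_t,\quad v_t=\ln\mu^t-\ln\mu'^{\,t},\quad v_0=0,$$
$$h=\alpha M^{-1}(\xi_J-\xi_J'),\qquad \phi_t=\chi_J(x^t)\in[0,1],$$
$$R=\eta\Big(\|h\|+\sum_{t=1}^N(\|u_t\|+\|v_t\|)\Big)+J^{-2}\alpha .$$

The terms of \eqref{E:fxi} with $j<J$ cancel in $f_\xi-f_{\xi'}$. The terms with $j>J$ have total
$C^1$ norm $O(\rho_{J+2}^p)=O(J^{-2}\alpha)$. On the support of $\chi_J$ we have $c(x)=O(\|x\|)$,
$\nabla c(x)=A+O(\|x\|)$ and $\|x\|\le1/J$. Together with \eqref{E:chi} this gives
\begin{equation}\label{E:diff}
(f_\xi-f_{\xi'})(x^t)=O(R),\qquad \nabla(f_\xi-f_{\xi'})(x^t)=\phi_tA^TMh+O(R).
\end{equation}

Now subtract equations \eqref{E:mu} for the two paths, taking logarithms in the second equation.
The $C^3$ norms near the origin are uniformly bounded, so the Hessian of the Lagrangian between the
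two paths is $H+O(\eta)$. We obtain
\begin{align}
Hu_t&=A^TM(v_t-\phi_th)+O(R),\label{E:d1}\\
v_t+kz_t&=v_{t-1}+\vartheta_t\one+O(R).\label{E:d2}
\end{align}
For $t\ge2$ the number $\vartheta_t$ is the difference of the values of
$\ln(\Delta^t/\Delta^{t-1})$ on the two paths, and we assume nothing about it.

For $t=1$ both paths have the same $\lambda$ and $\tau$, so
$$\vartheta_1=\ln(\tau-f_\xi(x^1))-\ln(\tau-f_{\xi'}(x'^{\,1})).$$
By \eqref{E:diff}, $f_\xi(x^1)-f_{\xi'}(x'^{\,1})=\langle\one,z_1\rangle+O(R)$. With
$\gamma=(\tau-f^*)^{-1}\in(0,\Gamma]$ the mean value theorem gives
\begin{equation}\label{E:d3}
\vartheta_1=-\gamma\langle\one,z_1\rangle+O(R).
\end{equation}
Finally, both paths end within $J^{-2}\alpha\le\rho_{J+1}$ of the origin. Hence
\begin{equation}\label{E:d4}
z_N=O(R),\qquad \phi_N=1 .
\end{equation}

\smallskip
\emph{Step 2: elimination.}
By \eqref{E:P} and \eqref{E:d1} we have $v_t=Wz_t+\phi_th+O(R)$ and $u_t=O(\|z_t\|+R)$. Put
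$w_t=v_t+kz_t$. Then
\begin{equation}\label{E:w}
z_t=S(w_t-\phi_th)+O(R),\qquad v_t=Bw_t+\phi_t(I-B)h+O(R).
\end{equation}
So \eqref{E:d2} becomes
\begin{equation}\label{E:rec}
w_1=\vartheta_1\one+O(R),\qquad w_{t+1}=Bw_t+\phi_t(I-B)h+\vartheta_{t+1}\one+O(R).
\end{equation}
By \eqref{E:d4} and \eqref{E:w}, $w_N=h+O(R)$. Solving \eqref{E:rec} we get
\begin{equation}\label{E:E}
Eh=\sum_{t=1}^N\vartheta_tB^{N-t}\one+O(R),\qquad
E=I-\sum_{t=1}^{N-1}\phi_tB^{N-1-t}(I-B).
\end{equation}
The matrix $E$ is a polynomial in $B$. The sum in its definition telescopes when all $\phi_t=1$.
Since $0\le\phi_t\le1$, it follows that
\begin{equation}\label{E:order}
0\prec B^{N-1}\preceq E\preceq I .
\end{equation}

\smallskip
\emph{Step 3: all fast paths are close to each other.}
Here we use $N\le m$. The vectors $B^{N-t}\one$ belong to the basis \eqref{E:basis}, so
\eqref{E:E} gives $\vartheta_t=O(\|h\|+R)$. By \eqref{E:rec} and \eqref{E:w} the same bound holds
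for $w_t$, $z_t$, $v_t$ and $u_t$. Inserting it into the definition of $R$ and taking $\eta$ small,
we find
\begin{equation}\label{E:R}
R=O(\eta\|h\|+J^{-2}\alpha),\qquad u_t=O(\alpha).
\end{equation}

By \eqref{E:chi}, $\chi_J$ has Lipschitz constant $O(J^{-1}\rho_{J+1}^{-1})$, and
$\alpha\le\rho_{J+1}$. Therefore the numbers $\chi_J(x^t)$ on any two fast paths differ by
$O(1/J)$.

Fix one reference fast path; if there is none, the lemma is trivial. From now on $\phi_t$ and $E$
are those of the reference path. This changes \eqref{E:d1} by $O(\|h\|/J)=O(R)$. So
\eqref{E:d1}--\eqref{E:R} hold for every pair of fast paths, with coefficients that do not depend
on the pair.

\smallskip
\emph{Step 4: a linear constraint on $h$.}
Let $\psi$ be the linear functional that gives the coefficient of $B^{N-1}\one$ in the basis
\eqref{E:basis}. By \eqref{E:E},
$$\vartheta_1=\psi(Eh)+O(R).$$
On the other hand, $z_1=S(\vartheta_1\one-\phi_1h)+O(R)$, and \eqref{E:d3} gives
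$$(1+\gamma\langle\one,S\one\rangle)\,\vartheta_1=\gamma\phi_1\langle\one,Sh\rangle+O(R).$$
Define the linear functional
$$\ell(h)=(1+\gamma\langle\one,S\one\rangle)\,\psi(Eh)-\gamma\phi_1\langle\one,Sh\rangle .$$
The two expressions for $\vartheta_1$ and \eqref{E:R} yield
\begin{equation}\label{E:cone}
|\ell(h)|\le C(\eta\|h\|+J^{-2}\alpha).
\end{equation}

This functional does not degenerate. Let $h_0=E^{-1}B^{N-1}\one$. The matrices $S$, $B$, $E$ are
self-adjoint and commute, and $0\prec E^{-1}B^{N-1}\preceq I$ by \eqref{E:order}. Hence
$\|h_0\|=O(1)$ and
\begin{equation}\label{E:h0}
\ell(h_0)=1+\gamma\big\langle\one,S(I-\phi_1E^{-1}B^{N-1})\one\big\rangle\ge1 .
\end{equation}

Let $Z$ be the closure of the set of vectors $\xi_J$ that occur in fast paths. By continuity
\eqref{E:cone} holds for any two points of $Z$. Suppose that their difference is parallel to
$Mh_0$, that is, $h=\beta h_0$. Then \eqref{E:cone} and \eqref{E:h0} give
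$|\beta|\le C'(\eta|\beta|+J^{-2}\alpha)$. We choose $b(\Gamma)$ and $J(\Gamma)$ so that $\eta$ is as
small as required above and $C'\eta\le1/2$. Then $\beta=O(J^{-2}\alpha)$, so the two points are at
distance $O(J^{-2})$.

Thus $Z$ lies in the unit ball and meets every line parallel to $Mh_0$ in a set of diameter
$O(J^{-2})$. Fubini's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Let $s_J$ be the first index with $\|x_s\|\le\rho_J$. For integers $\Gamma\ge1$ and
$J\ge J(\Gamma)$ let $\mathcal E_{\Gamma,J}$ be the event that
\begin{enumerate}
\item[a)] $s_J<\infty$, $\|y_s\|>\rho_J$ for $s\le s_J$, and $\tau_{s_J}\ge f^*+1/\Gamma$;
\item[b)] for some $N\in\{1,\dots,m\}$ the points $x_{s_J},\dots,x_{s_J+N-1}$ have norm at most
$b(\Gamma)$, and the last one has norm at most $J^{-2}\rho_{J+1}^p$.
\end{enumerate}

Let $\xi,\xi'\in\mathcal E_{\Gamma,J}$ have the same prefix. Then $f_\xi=f_{\xi'}$ on the open set
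$\|x\|>\rho_J$. For equal multipliers and levels, a point of this set is stationary for one EDF if
and only if it is stationary for the other. The minimizers are unique. So by Definition
\ref{D:rule} and induction on $s$, the two runs have the same $s_J$, the same iterates before
$s_J$, and the same centers and levels up to and including $s_J$.

Hence on $\mathcal E_{\Gamma,J}$ the prefix determines $\lambda=\lambda_{s_J-1}$ and
$\tau=\tau_{s_J}$, and b) provides a fast path. The vector $\xi_J$ is independent of the prefix.
Applying Lemma \ref{L:delay} for $N=1,\dots,m$ we get
$$\mathbb P(\mathcal E_{\Gamma,J})\le C'(\Gamma)J^{-2}.$$
By the Borel--Cantelli lemma, for almost every $\xi$ and every $\Gamma$ only finitely many of the
events $\mathcal E_{\Gamma,J}$ occur. Fix such a $\xi$.

\smallskip
1) Let $\sum\|x_s\|<\infty$. The products $\prod_s(1+kc_i(x_s))$ converge, so $\lambda_s$ has a
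finite positive limit. By stationarity $\mu_s\to\mu^*+\zeta(\xi)$. Therefore $\Delta_s$ has a
positive limit, and so has $\tau_s-f^*$. Each $\tau_s$ exceeds $f^*$, so there is $\Gamma$ with
$\tau_s\ge f^*+1/\Gamma$ for all $s$. In particular the centers are bounded away from the origin,
and a) holds for all large $J$.

No iterate equals $0$. Otherwise the first such index would be $s_J$ for all large $J$, and b)
would hold with $N=1$. Consequently $s_J\to\infty$, and for large $J$ all iterates from $s_J$ on
have norm at most $b(\Gamma)$. Since b) fails for large $J$, we conclude that
\begin{equation}\label{E:delay}
\|x_t\|>J^{-2}\rho_{J+1}^p\qquad\text{for all }t\le s_J+m-1 .
\end{equation}

Let $a_s=\max_{t\le s}\ln(1/\|x_t\|)$. These numbers are finite and tend to infinity. For large $s$
take $J=\lfloor\sqrt{a_s}\rfloor+1$. Then $J^2>a_s$, so $s_J\ge s+1$, and \eqref{E:delay} gives
$$a_{s+m}\le p(J+1)^2+2\ln J\le p(J+2)^2\le p\,(\sqrt{a_s}+3)^2 .$$
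With $d=3\sqrt p/(\sqrt p-1)$ this implies $\sqrt{a_{s+m}}+d\le\sqrt p\,(\sqrt{a_s}+d)$. Hence
$a_s\le Cp^{s/m}$ for all $s$ and a suitable $C$, which is \eqref{E:lower}.

\smallskip
2) If $\sum\|x_s\|=\infty$, then $\|x_s\|\ge s^{-2}$ for infinitely many $s$. For large $s$ this is
stronger than \eqref{E:lower}.
\end{proof}

Theorem \ref{T:lower} extends to randomized rules by conditioning on their random input. The
distribution of $f_\xi$ does not depend on the rule. So for any countable family of rules there is
a single objective on which all of them obey the bound.

\section{Concluding remarks}

Under A1--A3, Theorems \ref{T:upper} and \ref{T:lower} and Proposition \ref{P:passive} show what the
center can add to the EPM with a fixed scaling parameter. With passive constraints the best
primal-dual ratio is $(1+k\sigma)^{-1}$. Without them, and for $C^{p+1}$ data, accuracy
$\varepsilon$ is reached after
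$$m\log_p\ln(1/\varepsilon)+O(1)$$
multiplier updates. On the problems \eqref{E:fxi} a center rule with summable errors almost surely
needs that many. The term $O(1)$ depends on the problem, the start and the rule, and we have not
estimated it.

If the passive constraints are identified and deleted, the remaining problem again satisfies A1--A3.
The results for $r=m$ then apply to it, with $r$ in place of $m$.

For $C^3$ data Newton's method for \eqref{E:KKT} has order $2$, against $2^{1/m}$ for the best center
rule. The factor $m$ in the number of steps is the price of acting on $m$ multipliers through one
scalar. For this reason the rule of Section \ref{S:rule} should be seen mainly as a proof that the
lower bound is attained.

The lower bound uses the finite smoothness of the data. For $C^\infty$ data and $r=m$, Theorem
\ref{T:upper} gives any order if enough derivatives are available. We do not know the optimal order
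for $C^\infty$ data when a rule may use only a fixed number of derivatives.

\end{document}
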